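\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\boldsymbol{A}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\M}{\boldsymbol{M}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dZL}{\delta_{\mathrm{ZL}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}

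\begin{document}

\title{Sharp Conditions for Stable Recovery via $l_p$-Minimization with Normalized Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we remove the upper restricted isometry inequality from the stable recovery theorem for $l_p$-minimization, $0<p<1$. Let the columns of $\A$ have norm at most one, and let $\|\A\bu\|_2^2\geq\alpha\|\bu\|_2^2$ for all $2k$-sparse $\bu$. We prove that all $k$-sparse signals are stably recovered from $\y=\A\x+\e$ whenever
\[
\alpha>\max_{0\leq s\leq1}\frac{s^{2/p-2}(1-s)}{1+s^{2/p-2}},
\]
and that no smaller constant works for all $k$. For unit-norm columns this allows $p\leq7.18(1-\delta_{2k})/(1+6.18(1-\delta_{2k}))$. As $\delta_{2k}\to1$, this is twice the range of Zhang and Li, which is optimal for unnormalized matrices, and about $3.59$ times the range of Wen, Li and Zhu. When the columns have unit norm and both isometry inequalities are available, we also determine the exact threshold on $\delta_{2k}$ as $k\to\infty$. It exceeds the bound of Zhang and Li for every $p\in(0,1)$. Both sharp thresholds are obtained for all orders $tk\geq2k$.
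\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, $l_p$-minimization, restricted isometry constant, normalized columns, unequal probability sampling.
\end{IEEEkeywords}

\section{Introduction}

Compressed sensing deals with measurements of the form
\begin{equation}\label{e:model}
\y=\A\x+\e,\qquad\|\e\|_2\leq\epsilon,
\end{equation}
where $\A\in\mathbb{R}^{m\times n}$, $\y$ and $\epsilon\geq0$ are known. The signal $\x$ is $k$-sparse (it has at most $k$ nonzero entries) or close to such a vector. For $p\in(0,1]$, the $l_p$-minimization method estimates $\x$ by a solution $\x^\star$ of
\begin{equation}\label{e:lp}
\min_{\bu\in\mathbb{R}^n}\|\bu\|_p\quad\text{subject to}\quad\|\y-\A\bu\|_2\leq\epsilon.
\end{equation}
Guarantees for \eqref{e:lp} are usually expressed through the restricted isometry constant (RIC) $\delta_K$ \cite{CanT05}, the least number for which all $K$-sparse $\bu$ satisfy
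\begin{equation}\label{e:RIP}
(1-\delta_K)\|\bu\|_2^2\leq\|\A\bu\|_2^2\leq(1+\delta_K)\|\bu\|_2^2.
\end{equation}

For $p=1$, the condition $\delta_{2k}<\sqrt2/2$ is sufficient \cite{CaiZ14} and cannot be relaxed \cite{DavG09}. A larger RIC can be compensated by a smaller $p$. Sun \cite{Sun12} obtained $p\approx0.6797(1-\delta_{2k})$, and Wu and Chen \cite{WuC13} obtained $p<\min\{1,1.0873(1-\delta_{2k})\}$ for $\epsilon=0$. Our starting point is the theorem of Wen, Li and Zhu \cite{WenLZ14}. For $\delta_{2k}\in[\sqrt2/2,1)$ it gives stable recovery for all $p\leq\bar p$, where $\bar p\leq2(1-\delta_{2k})$, with equality if $\delta_{2k}\geq0.7729$. Conditions of higher order were studied in \cite{SonX13}.

The strongest published condition on $\delta_{2k}$ that we know of is due to Zhang and Li \cite{ZhaL19}:
\begin{equation}\label{e:ZL}
\delta_{2k}<\dZL(p)=\frac{\eta}{2-p-\eta},\qquad\text{where }\eta>0\text{ solves }\ \frac p2\eta^{2/p}+\eta-1+\frac p2=0.
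\end{equation}
It allows $p\approx3.59(1-\delta_{2k})$ when $\delta_{2k}$ is near $1$. It also matches the counterexamples of Davies and Gribonval \cite{DavG09}, so it cannot be improved as a condition for all $k$ and all matrices.

Two questions remain. First, stable recovery by any method forces a lower inequality as in \eqref{e:RIP}, but not an upper one. Can the upper inequality be replaced by a bound on the column norms? For $p=1$, Lecu\'e and Mendelson \cite[Theorem B]{LecM17} did this by Maurey's empirical method; see also Oliveira \cite{Oli16}. Their theorem needs the lower bound, with constant $\alpha$, at an order of about $4k/\alpha$ instead of $2k$. Second, many sensing matrices have unit-norm columns. Is \eqref{e:ZL} still optimal for them?

We answer both questions with sharp constants. The upper inequality can be dropped at order $2k$, and the resulting range of $p$ is still larger than $(0,\bar p]$. For unit-norm columns, \eqref{e:ZL} is not optimal for any $p\in(0,1)$, and we find the threshold that replaces it as $k\to\infty$.

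Section \ref{s:main} states the results and Section \ref{s:proofs} proves them. Section \ref{s:con} gives a summary. The proofs of four auxiliary lemmas are in the appendices.

\section{Main Results}\label{s:main}

\subsection{Preliminaries}

Throughout, $p\in(0,1)$, $t\geq2$, and $tk\leq n$ is an integer. The setting of \cite{WenLZ14} and \cite{ZhaL19} is $t=2$. We write
\[
q=\frac2p-2>0,\qquad d=t-1\geq1,\qquad c^\star=\min_{u>0}\frac{1+e^u}{u}=3.591\ldots.
\]
The $i$-th column of $\A$ is $\A_i$. The vector $\bu_S$ agrees with $\bu$ on $S$ and vanishes elsewhere, and $T_0$ indexes $k$ entries of $\x$ of largest magnitude. We write $r_+=\max\{r,0\}$, and $\preceq$ is the positive semidefinite order.

Our error bounds have the same form as those in \cite{WenLZ14}:
\begin{align}
\|\x-\x^\star\|_p^p&\leq C_0\|\x_{T_0^c}\|_p^p+C_1k^{1-\frac p2}\epsilon^p,\label{e:pnorm}\\
\|\x-\x^\star\|_2^p&\leq2C_0k^{\frac p2-1}\|\x_{T_0^c}\|_p^p+3C_1\epsilon^p.\label{e:2norm}
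\end{align}
Here
\[
C_0=\frac{2(1+\lambda^p)}{1-\lambda^p},\qquad C_1=\frac{2(2\nu)^p}{1-\lambda^p},
\]
and $\lambda\in(0,1)$ and $\nu>0$ are specified in each theorem. For $k$-sparse $\x$ and $\epsilon=0$, either bound gives $\x^\star=\x$.

We first treat the general case, in which no upper isometry inequality is assumed. We then treat matrices that have unit-norm columns and satisfy \eqref{e:RIP}.

\subsection{General Case}

The only assumption on the matrix is that, for some $\alpha\in(0,1]$,
\begin{equation}\label{e:L}
\max_i\|\A_i\|_2\leq1,\qquad\|\A\bu\|_2^2\geq\alpha\|\bu\|_2^2\quad\text{for all $tk$-sparse }\bu.
\end{equation}
The first condition just fixes the scale of $\A$. Let
\begin{equation}\label{e:alpha}
\alpha^\star(p,t)=\max_{0\leq s\leq1}\frac{s^q(1-s)}{d^{q+1}+s^q}.
\end{equation}
The following theorem is proved in Section \ref{s:1}.

\begin{theorem}\label{t:lower}
Let $k\geq1$, and let $\A$ satisfy \eqref{e:L} with $\alpha>\alpha^\star(p,t)$. Then, for all $\x$ and $\e$ in \eqref{e:model}, every solution $\x^\star$ of \eqref{e:lp} satisfies \eqref{e:pnorm} and \eqref{e:2norm} with
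\[
\lambda=\sqrt{\alpha^\star(p,t)/\alpha},\qquad\nu=\big(\alpha-\alpha^\star(p,t)\big)^{-1/2}.
\]
\end{theorem}

The constant \eqref{e:alpha} cannot be lowered, as we show in Section \ref{s:24}.

\begin{theorem}\label{t:lowersharp}
Let $0<\alpha<\alpha^\star(p,t)$. For every sufficiently large $k$ with $tk$ an integer, there exist a matrix with unit-norm columns satisfying \eqref{e:L} and a $k$-sparse $\x$ that does not solve \eqref{e:lp} for $\y=\A\x$ and $\epsilon=0$.
\end{theorem}

For $t=2$, the next lemma turns the condition of Theorem \ref{t:lower} into an explicit range of $p$ and compares it with \eqref{e:ZL}. It is proved in Appendix \ref{a:rule}.

\begin{lemma}\label{l:rule}
For all $p\in(0,1)$,
\[
\alpha^\star(p,2)<\frac1{1+c^\star q}\qquad\text{and}\qquad p<c^\star\,\frac{1-\dZL(p)}{\dZL(p)}.
\]
For $p\leq1/2$, we also have $1-\alpha^\star(p,2)>\dZL(p)$.
\end{lemma}

Solving $\alpha\geq1/(1+3.59q)$ for $p$ gives the following rule.

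\begin{corollary}\label{c:rule}
If \eqref{e:L} holds with $t=2$, then the conclusion of Theorem \ref{t:lower} holds for each $p\in(0,1)$ with
\[
p\leq\frac{7.18\,\alpha}{1+6.18\,\alpha}.
\]
\end{corollary}

\begin{remark}
Suppose that $\delta_{2k}=\delta\in[\sqrt2/2,1)$, as in \cite{WenLZ14}. Then $\A/\sqrt{1+\delta}$ satisfies \eqref{e:L} with $\alpha=(1-\delta)/(1+\delta)$. Corollary \ref{c:rule} covers all $p$ up to
\[
\frac{7.18(1-\delta)}{7.18-5.18\delta}>2(1-\delta)\geq\bar p,
\]
and it uses the upper inequality in \eqref{e:RIP} only for $1$-sparse vectors. If the columns have unit norm, we may take $\alpha=1-\delta$. By Lemma \ref{l:rule}, Theorem \ref{t:lower} then improves on \eqref{e:ZL} for every $k$ and every $p\leq1/2$, and it doubles the range of $p$ as $\delta\to1$.
\end{remark}

\begin{remark}
Some lower bound of order $2k$ is necessary. Suppose that a decoder has $l_2$ error at most $C\epsilon$ for all $k$-sparse signals and all $\epsilon$. Applying it to $\y=\A(\x+\x')/2$ with $\epsilon=\|\A(\x-\x')\|_2/2$ gives $\|\x-\x'\|_2\leq C\|\A(\x-\x')\|_2$ for all $k$-sparse $\x,\x'$. So, for columns of norm at most one, the existence of such a decoder implies that \eqref{e:lp} is stable for a $p$ depending on $C$ alone.

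In contrast, \eqref{e:L} gives no upper isometry bound independent of $k$. Append a row of ones to $\A$ and divide by $\sqrt2$. Then \eqref{e:L} still holds with $\alpha/2$, while $\|\A\bu\|_2^2\geq k\|\bu\|_2^2$ for the indicator $\bu$ of any $2k$ indices.
\end{remark}

\subsection{Special Case: Unit-Norm Columns and Two-Sided Bounds}

If the upper inequality in \eqref{e:RIP} is also available, more can be said. For $\delta\in(0,1)$ and $0<s<\delta/d$, let $I_s=[(t-1/s)_+,1]$ and
\begin{equation}\label{e:F}
F(s,r)=\frac{s^q(\delta-ds)\big(\delta+(t-r)s\big)(1+r)}{(1-\delta)(d+t-r)(\delta+r)},\qquad
\Lambda(\delta)=\sup_{0<s<\delta/d}\ \min_{r\in I_s}F(s,r).
\end{equation}
Both $(\delta-ds)/(\delta+r)$ and $\delta+(t-r)s$ increase with $\delta$, so $(1-\delta)\Lambda(\delta)$ is positive and nondecreasing. Hence $\Lambda$ is strictly increasing and tends to infinity as $\delta\to1$. Put
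\[
\delta^\star(p,t)=\sup\{\delta\in(0,1):\Lambda(\delta)<1\}.
\]
Then $\Lambda<1$ below $\delta^\star(p,t)$ and $\Lambda>1$ above it. The next two theorems are proved in Sections \ref{s:3} and \ref{s:24}. Together they show that $\delta^\star(p,t)$ is the exact threshold as $k\to\infty$.

\begin{theorem}\label{t:unit}
Let $tk\geq3$, let $\A$ have unit-norm columns, and suppose that
\[
\delta:=\max\Big\{\frac12,\ \frac{tk-1}{tk-2}\,\delta_{tk}\Big\}<\delta^\star(p,t).
\]
Then, for all $\x$ and $\e$ in \eqref{e:model}, every solution $\x^\star$ of \eqref{e:lp} satisfies \eqref{e:pnorm} and \eqref{e:2norm} with $\lambda=\sqrt{\Lambda(\delta)}$ and $\nu=4\sqrt{t/(1-\delta)}$.
\end{theorem}

\begin{theorem}\label{t:unitsharp}
Let $\delta^\star(p,t)<\delta'<1$. For every sufficiently large $k$ with $tk$ an integer, there exist a matrix with unit-norm columns and $\delta_{tk}\leq\delta'$, and a $k$-sparse $\x$ that does not solve \eqref{e:lp} for $\y=\A\x$ and $\epsilon=0$.
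\end{theorem}

The choice $r=1$ in \eqref{e:F} gives a simple lower bound for the threshold; see Appendix \ref{a:flat}.

\begin{lemma}\label{l:flat}
Let $\delta^\flat(p,t)$ be the root in $(0,1)$ of
\begin{equation}\label{e:flat}
p(1-p)^{\frac1p-1}\delta^{\frac2p}=d^{q+1}(1-\delta^2).
\end{equation}
Then $\delta^\star(p,t)\geq\delta^\flat(p,t)>\sqrt2/2$, and $\delta^\flat(p,2)>\dZL(p)$ for every $p\in(0,1)$.
\end{lemma}

\begin{corollary}
If $k\geq2$, the columns of $\A$ have unit norm, and $\delta_{2k}<\frac{2k-2}{2k-1}\delta^\flat(p,2)$, then the conclusion of Theorem \ref{t:unit} holds. For each $p\in(0,1)$, this bound on $\delta_{2k}$ is larger than $\dZL(p)$ once $k$ is large.
\end{corollary}

Some values, truncated to three decimals, are listed below.
\begin{center}
\begin{tabular}{l|cccc}
$p$&$2/5$&$1/2$&$2/3$&$4/5$\\\hline
$\dZL(p)$: arbitrary columns, two-sided bounds \cite{ZhaL19}&0.886&0.857&0.808&0.768\\
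$1-\alpha^\star(p,2)$: unit columns, lower bound only, all $k$&0.923&0.894&0.828&0.750\\
$\delta^\flat(p,2)$: unit columns, two-sided bounds, $k\to\infty$&0.932&0.910&0.866&0.820
\end{tabular}
\end{center}

\section{Proofs}\label{s:proofs}

For $\h\in\mathbb{R}^n$, let $H$ index $k$ entries of $\h$ of largest magnitude, and set
\begin{equation}\label{e:ab}
\bv=\h_{H^c},\qquad a=\|\h_H\|_2,\qquad b=k^{\frac12-\frac1p}\|\bv\|_p.
\end{equation}
Both positive results rest on two lemmas. The first is the standard passage from a robust null space property to error bounds; compare \cite[Chapter 4]{FouR13}.

\begin{lemma}\label{l:nsp}
Let $\lambda\in(0,1)$. If $a\leq\lambda b+\nu\|\A\h\|_2$ for every $\h$, then \eqref{e:pnorm} and \eqref{e:2norm} hold.
\end{lemma}

{\em Proof}. Take $\h=\x-\x^\star$, so that $\|\A\h\|_2\leq2\epsilon$. From $\|\x^\star\|_p^p\leq\|\x\|_p^p$ and the triangle inequality for $\|\cdot\|_p^p$, we get $\|\h_{T_0^c}\|_p^p\leq\|\h_{T_0}\|_p^p+2\|\x_{T_0^c}\|_p^p$. By the choice of $H$,
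\[
\|\bv\|_p^p\leq\|\h_H\|_p^p+2\|\x_{T_0^c}\|_p^p.
\]
H\"older's inequality and the hypothesis give
\[
\|\h_H\|_p^p\leq k^{1-\frac p2}a^p\leq\lambda^p\|\bv\|_p^p+R,\qquad R=k^{1-\frac p2}(2\nu\epsilon)^p.
\]
Hence $(1-\lambda^p)\|\bv\|_p^p\leq2\|\x_{T_0^c}\|_p^p+R$ and $\|\h\|_p^p\leq(1+\lambda^p)\|\bv\|_p^p+R$, which proves \eqref{e:pnorm}. Next, $\|\bv\|_2^2\leq\|\bv\|_\infty^{2-p}\|\bv\|_p^p\leq k^{1-2/p}\|\h\|_p^2$. Therefore
\[
\|\h\|_2^p\leq a^p+\|\bv\|_2^p\leq2k^{\frac p2-1}\|\h\|_p^p+(2\nu\epsilon)^p,
\]
and \eqref{e:2norm} follows. \ \ $\Box$

The second lemma describes Till\'e's elimination procedure \cite{Til96}, which draws a sample of fixed size with prescribed inclusion probabilities; see also \cite{CohDKLT}. We prove it in the form we need in Appendix \ref{a:sample}.

\begin{lemma}\label{l:sample}
Let $K\geq1$ and $J\geq0$ be integers, and let $\bpi\in(0,1]^{K+J}$ have sum $K$. Define $1=\tau_0>\dots>\tau_J=\min_i\pi_i$ by $\sum_i\min\{1,\pi_i/\tau_j\}=K+j$, and put
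\[
\ell_{ij}=\max\{\pi_i,\tau_j\},\qquad f_{ij}=\ell_{i,j-1}/\ell_{ij}-1\geq0.
\]
There exist a random $\bxi\in\{0,1\}^{K+J}$ with exactly $K$ ones and random probability vectors $\bgam_1,\dots,\bgam_J$ such that
\begin{equation}\label{e:cov}
\E\bxi=\bpi,\qquad
\Cov\bxi=\sum_{j=1}^J\tau_{j-1}^2\,\E\big[\diag(\bgam_j)-\bgam_j\bgam_j^T\big],\qquad
\tau_{j-1}\E(\bgam_j)_i=\pi_if_{ij}.
\end{equation}
Moreover, $\bgam_j$ has at most $K+j$ nonzero entries, vanishes wherever $\pi_i=1$, and satisfies $\|\bgam_j\|_\infty\leq1-\tau_j/\tau_{j-1}$.
\end{lemma}

\subsection{Proof of Theorem \ref{t:lower}}\label{s:1}

We need a scalar inequality, proved in Appendix \ref{a:scalar}, and a sparse approximation lemma.

\begin{lemma}\label{l:scalar}
For $s\in[0,1]$, we have $s^q(1-s)\leq2\alpha^\star(p,2)\sqrt{1-s^{2q+2}}$.
\end{lemma}

\begin{lemma}\label{l:approx}
Suppose that $\max_i\|\A_i\|_2\leq1$. For every $\bv\in\mathbb{R}^n$ there is a $dk$-sparse $\z$ with $\supp\z\subseteq\supp\bv$ and
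\[
\|\A(\z-\bv)\|_2^2\leq\alpha^\star(p,t)\big(k^{1-\frac2p}\|\bv\|_p^2+\|\z\|_2^2\big).
\]
\end{lemma}

\begin{remark}
Approximation at the rate $k^{1/2-1/p}\|\bv\|_p$ goes back to Maurey for $p=1$ and to DeVore and Temlyakov \cite{DeVT96} for $p<1$. Here the exact constant matters. Fixing the sample size correlates the coordinates, which produces the extra sum in \eqref{e:D} below. We pay for that sum by shrinking the sample. The resulting bias is absorbed by the negative terms in \eqref{e:cov}.
\end{remark}

{\em Proof of Lemma \ref{l:approx}}. Write $\alpha^\star=\alpha^\star(p,t)$. We may assume that $\bv\neq0$ and, by homogeneity, that $\|\bv\|_p^p=dk$. On $\supp\bv$ put $\pi_i=\min\{1,|v_i|^p\}$. These numbers have sum at most $dk$. If the sum is smaller, add dummy indices with $v_i=0$, $\A_i=0$ and $\pi_i\in(0,1]$ to make it equal to $dk$. Apply Lemma \ref{l:sample} with $K=dk$, and define
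\[
c_j=\sqrt{\tau_{j-1}^{2q+2}-\tau_j^{2q+2}},\qquad
\g_j=\tau_{j-1}\E\bgam_j,\qquad\g=\sum_jc_j\g_j,\qquad\beta_i=\sum_jc_jf_{ij}\geq0.
\]
The $i$-th entry of $\g$ is $\pi_i\beta_i$. Since $\sum_jc_j^2\leq1$, the Cauchy--Schwarz and Jensen inequalities give
\[
\g\g^T\preceq\sum_j\g_j\g_j^T\preceq\sum_j\tau_{j-1}^2\E[\bgam_j\bgam_j^T].
\]
So, by \eqref{e:cov},
\begin{equation}\label{e:second}
\E\big[(\bxi-\bpi-\g)(\bxi-\bpi-\g)^T\big]=\Cov\bxi+\g\g^T\preceq\diag(D_i),\qquad D_i=\pi_i\sum_j\tau_{j-1}f_{ij}.
\end{equation}

We next bound $D_i$. Let $\Delta_{ij}=\ell_{i,j-1}-\ell_{ij}$, so that $\sum_j\Delta_{ij}=1-\pi_i$. If $f_{ij}>0$, then $\ell_{i,j-1}=\tau_{j-1}$. Thus $\tau_{j-1}f_{ij}=\Delta_{ij}(1+f_{ij})$ for all $i,j$, and
\begin{equation}\label{e:D}
D_i=\pi_i\Big(1-\pi_i+\sum_j\Delta_{ij}f_{ij}\Big).
\end{equation}
When $f_{ij}>0$, Lemma \ref{l:scalar} with $s=\ell_{ij}/\tau_{j-1}$ yields
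\[
\pi_i^q\Delta_{ij}\leq\ell_{ij}^q(\tau_{j-1}-\ell_{ij})
\leq2\alpha^\star(p,2)\sqrt{\tau_{j-1}^{2q+2}-\ell_{ij}^{2q+2}}\leq2d^{q+1}\alpha^\star c_j.
\]
The last step uses $\ell_{ij}\geq\tau_j$ and $\alpha^\star(p,2)\leq d^{q+1}\alpha^\star$, which follows from \eqref{e:alpha} and $d\geq1$. Also, $\pi_i^q(1-\pi_i)\leq\alpha^\star(d^{q+1}+\pi_i^q)$ by \eqref{e:alpha}. Inserting these bounds in \eqref{e:D} gives
\begin{equation}\label{e:Dbound}
\pi_i^qD_i\leq\alpha^\star\pi_i\big(d^{q+1}(1+2\beta_i)+\pi_i^q\big).
\end{equation}

Now define a random $dk$-sparse vector, supported in $\supp\bv$, by
\[
z_i=\frac{v_i\xi_i}{\pi_i(1+\beta_i)},\qquad\text{so that}\qquad
z_i-v_i=\frac{v_i}{\pi_i(1+\beta_i)}(\xi_i-\pi_i-\pi_i\beta_i).
\]
By \eqref{e:second} and $\|\A_i\|_2\leq1$,
\[
\E\|\A(\z-\bv)\|_2^2\leq\sum_i\frac{v_i^2D_i}{\pi_i^2(1+\beta_i)^2}.
\]
Dummy indices contribute nothing, and neither do indices with $\pi_i=1$, for which $D_i=0$. For the other indices, $v_i^2=\pi_i^{q+2}$ and $\E z_i^2=\pi_i^{q+1}/(1+\beta_i)^2$. By \eqref{e:Dbound} and $1+2\beta_i\leq(1+\beta_i)^2$, the $i$-th term is at most $\alpha^\star(d^{q+1}\pi_i+\E z_i^2)$. Hence
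\[
\E\big[\|\A(\z-\bv)\|_2^2-\alpha^\star\|\z\|_2^2\big]\leq\alpha^\star d^{q+2}k=\alpha^\star k^{1-\frac2p}\|\bv\|_p^2,
\]
and some realization of $\z$ has the required property. \ \ $\Box$

{\em Proof of Theorem \ref{t:lower}}. Fix $\h$, use the notation \eqref{e:ab}, and take $\z$ from Lemma \ref{l:approx}. Put $c=\|\z\|_2$ and $\zeta=\|\A\h\|_2/\sqrt\alpha$. The vector $\h_H+\z$ is $tk$-sparse and has squared norm $a^2+c^2$. Its image is $\A\h+\A(\z-\bv)$. By \eqref{e:L} and Lemma \ref{l:approx},
\[
\sqrt{a^2+c^2}\leq\zeta+\lambda\sqrt{b^2+c^2}.
\]
Square this inequality, use $\sqrt{b^2+c^2}\leq b+c$ in the cross term, and maximize over $c$:
\[
a^2\leq(\lambda b+\zeta)^2+2\lambda\zeta c-(1-\lambda^2)c^2
\leq\lambda^2b^2+2\lambda b\zeta+\frac{\zeta^2}{1-\lambda^2}
\leq\Big(\lambda b+\frac{\zeta}{\sqrt{1-\lambda^2}}\Big)^2.
\]
Since $\zeta/\sqrt{1-\lambda^2}=\nu\|\A\h\|_2$, Lemma \ref{l:nsp} completes the proof. \ \ $\Box$

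\subsection{Proof of Theorem \ref{t:unit}}\label{s:3}

Let $K=tk$. With the conventions $0/0=0$ and $u^2/0=\infty$ for $u\neq0$, define
\[
\|\bu\|_*^2=\min\Big\{\sum_i\frac{u_i^2}{\pi_i}:\ \bpi\in[0,1]^n,\ \sum_i\pi_i\leq K\Big\}.
\]
This is the $K$-support norm of \cite{ArgFS12}. Averaging \eqref{e:RIP} over sparse vectors with a prescribed mean is the idea behind \cite{CaiZ14} and \cite{ZhaL19}. For unit-norm columns, it extends \eqref{e:RIP} to all vectors.

\begin{lemma}\label{l:extend}
If $K\geq3$ and $\A$ has unit-norm columns, then for all $\bu\in\mathbb{R}^n$,
\[
\big|\|\A\bu\|_2^2-\|\bu\|_2^2\big|\leq\frac{K-1}{K-2}\,\delta_K\|\bu\|_*^2.
\]
\end{lemma}

{\em Proof}. The matrix $\B=\A^T\A-\boldsymbol I$ has zero diagonal. Let $\kappa=\sup_{\bu\neq0}|\bu^T\B\bu|/\|\bu\|_*^2$, which is finite because $\|\bu\|_*\geq\|\bu\|_2$. For $K$-sparse $\bu$ the ratio is at most $\delta_K$.

For any other $\bu$, choose $\theta>0$ so that the numbers $\pi_i=\min\{1,|u_i|/\theta\}$ have sum $K$. Each $\pi_i$ minimizes $u_i^2/\pi+\theta^2\pi$ over $\pi\in[0,1]$. Therefore $\|\bu\|_*^2=\sum_iu_i^2/\pi_i\geq K\theta^2$. Apply Lemma \ref{l:sample} on $\supp\bu$, and let $\M=\diag(u_i/\pi_i)$. The vector $\M\bxi$ is $K$-sparse, has mean $\bu$, and satisfies $\E\|\M\bxi\|_2^2=\|\bu\|_*^2$. As $\B$ has zero diagonal, \eqref{e:cov} gives
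\begin{equation}\label{e:ident}
\bu^T\B\bu=\E\big[(\M\bxi)^T\B\M\bxi\big]+\sum_j\tau_{j-1}^2\E\big[(\M\bgam_j)^T\B\M\bgam_j\big].
\end{equation}
On the support of $\bgam_j$ we have $|u_i|/\pi_i=\theta$. Using the weights $\bgam_j/\max\{\|\bgam_j\|_\infty,1/K\}$ in the definition of $\|\cdot\|_*$, we obtain
\[
\|\M\bgam_j\|_*^2\leq\theta^2\max\{\|\bgam_j\|_\infty,1/K\}.
\]
Lemma \ref{l:sample} gives $1/(K+j)\leq\|\bgam_j\|_\infty\leq1-\tau_j/\tau_{j-1}$, and the definition of $\tau_{j-1}$ gives $(K+j-1)\tau_{j-1}\leq K$. Consequently,
\[
\tau_{j-1}^2\|\bgam_j\|_\infty\leq\tau_{j-1}-\tau_j,\qquad
\frac{\tau_{j-1}^2}{K}\leq\frac{\tau_{j-1}}{K+j-1}\leq\frac{K+1}{K}(\tau_{j-1}-\tau_j).
\]
These bounds telescope, so the sum in \eqref{e:ident} has absolute value at most $\kappa\theta^2(K+1)/K\leq\kappa\|\bu\|_*^2/(K-1)$. The first term has absolute value at most $\delta_K\|\bu\|_*^2$. Thus $\kappa\leq\delta_K+\kappa/(K-1)$, which is the claim. \ \ $\Box$

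{\em Proof of Theorem \ref{t:unit}}. We verify the hypothesis of Lemma \ref{l:nsp}. It is trivial if $a\leq\lambda b$, and it follows from \eqref{e:RIP} if $\bv=0$. So assume that $\bv\neq0$ and $a>\lambda b$. We will write $\h=\z-\w$, and use Lemma \ref{l:extend} to bound $\|\A\z\|_2$ from below and $\|\A\w\|_2$ from above. Indices outside $\supp\h$ are ignored.

First we choose two weight vectors $\bpi$ and $\bpi'$. For $j\in\supp\bv$, put $\mu_j=|v_j|^p/\|\bv\|_p^p$ and $s_j=k\mu_j$. Then
\begin{equation}\label{e:vj}
\sum_j\mu_j=1,\qquad v_j^2=\mu_js_j^{q+1}b^2.
\end{equation}
\begin{itemize}
\item If $ds_j<\delta$, choose $r_j\in I_{s_j}$ with $F(s_j,r_j)\leq\lambda^2$, and set $\pi_j=ds_j$ and $\pi_j'=(t-r_j)s_j$.
\item If $ds_j\geq\delta$, set $r_j=1$ and $\pi_j=\pi_j'=\min\{1,ds_j\}$.
\item For $i\in H$, set $\pi_i=1$ and $\pi_i'=\bar r=\sum_j\mu_jr_j$.
\end{itemize}
All weights lie in $[0,1]$. Moreover, $\sum_i\pi_i\leq k+dk=K$ and $\sum_i\pi_i'\leq k\bar r+k\sum_j\mu_j(t-r_j)=K$.

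Next define
\[
z_i=\frac{\pi_i(\pi_i'+\delta)}{\delta(\pi_i+\pi_i')}h_i,\qquad
w_i=\frac{\pi_i'(\pi_i-\delta)}{\delta(\pi_i+\pi_i')}h_i,\qquad
\omega_i=\frac{(\pi_i-\delta)(\pi_i'+\delta)}{\pi_i+\pi_i'}.
\]
Then $\z-\w=\h$, and Lemma \ref{l:extend} gives
\begin{align*}
\|\A\z\|_2^2&\geq Z:=\sum_i\Big(z_i^2-\delta\frac{z_i^2}{\pi_i}\Big)=\frac1\delta\sum_i\omega_ih_iz_i,\\
\|\A\w\|_2^2&\leq W:=\sum_i\Big(w_i^2+\delta\frac{w_i^2}{\pi_i'}\Big)=\frac1\delta\sum_i\omega_ih_iw_i.
\end{align*}
In particular, $Z-W=\delta^{-1}\sum_i\omega_ih_i^2$.

Let $\psi(r)=(1-\delta)(r+\delta)/(1+r)$. On $[0,1]$ this function is concave and at least $\delta(1-\delta)$. For $i\in H$, we have $\omega_i=\psi(\bar r)\geq\sum_j\mu_j\psi(r_j)$. If $ds_j<\delta$, then \eqref{e:F} and \eqref{e:vj} give $\omega_jv_j^2=-\mu_j\psi(r_j)F(s_j,r_j)b^2$. If $ds_j\geq\delta$, then $\omega_j\geq0$. Therefore
\begin{equation}\label{e:gap}
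Z-W\geq\frac1\delta\sum_j\mu_j\psi(r_j)(a^2-\lambda^2b^2)\geq(1-\delta)(a^2-\lambda^2b^2)>0.
\end{equation}

It remains to bound $Z$. Since $\delta\geq1/2$, we have $|\pi_i-\delta|\leq\delta$, and so $|w_i|\leq|h_i|$. Also $(\omega_i)_+\leq(\pi_i-\delta)_+\leq(1-\delta)\pi_i$, and $\sum_i\pi_ih_i^2\leq a^2+dk\|\bv\|_\infty^2\leq ta^2$. Hence
\[
Z=W+\frac1\delta\sum_i\omega_ih_i^2\leq\frac1\delta\sum_i(|\omega_i|+\omega_i)h_i^2\leq4t(1-\delta)a^2.
\]
Together with \eqref{e:gap} and $W\geq0$, this yields
\[
\|\A\h\|_2\geq\sqrt Z-\sqrt W\geq\frac{Z-W}{2\sqrt Z}
\geq\frac{a^2-\lambda^2b^2}{\nu a}\geq\frac{a-\lambda b}{\nu},
\]
as required. \ \ $\Box$

\subsection{Proof of Theorem \ref{t:lowersharp} and Theorem \ref{t:unitsharp}}\label{s:24}

As in \cite{DavG09}, the kernel of our matrix is spanned by a vector with two distinct magnitudes. We also adjust one further eigenvalue of the Gram matrix, which changes the column norms only by $O(1/k)$.

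Let $\delta\in(0,1)$, $\theta\in(0,1)$ and $g>0$. Let $0<s<\delta/d$ with $k/s$ an integer, and put $\rho=\delta/d-s>0$. Split $n=k+k/s>tk$ indices into a set $H$ of size $k$ and a set $T$ of size $k/s$. For $\bu\in\mathbb{R}^n$, define
\[
\sigma_1=\frac1{\sqrt k}\sum_{i\in H}u_i,\qquad\sigma_2=\frac1{\sqrt k}\sum_{i\in T}u_i,\qquad
Q(\bu)=\|\bu\|_2^2-\sigma_1^2-s\sigma_2^2+g(\sigma_1-\sigma_2/\theta)^2.
\]
The first three terms of $Q$ form the squared distance from $\bu$ to the span of the indicators $\one_H$ and $\one_T$. So $Q$ is positive semidefinite, and its kernel is spanned by $\h=\one_H+\theta s\one_T$.

\begin{lemma}\label{l:Q}
Let $\bu$ be $tk$-sparse.
\begin{enumerate}
\item We have $Q(\bu)\geq(1-\delta)\|\bu\|_2^2$ if
\begin{equation}\label{e:g}
\frac1g+\frac1{\theta^2\rho}\leq\frac1{1-\delta}\qquad\text{and}\qquad g\geq\frac{\delta\theta^2}{t}.
\end{equation}
\item We have $Q(\bu)\leq(1+\delta)\|\bu\|_2^2$ if $gU(r)\leq1$ for all $r\in I_s$, where
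\[
U(r)=\frac r{\delta+r}+\frac{t-r}{\theta^2(\delta+(t-r)s)}.
\]
\end{enumerate}
\end{lemma}

{\em Proof}. Enlarge $\supp\bu$ to a set of exactly $tk$ indices, and let $rk$ of them lie in $H$. Then $r\in I_s$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:CS}
\|\bu\|_2^2\geq\frac{\sigma_1^2}{r}+\frac{\sigma_2^2}{t-r}.
\end{equation}
If $r=0$, then $\sigma_1=0$ and the first term is omitted. A second use of Cauchy--Schwarz gives $(\sigma_1-\sigma_2/\theta)^2\leq U(r)(\delta\|\bu\|_2^2+\sigma_1^2+s\sigma_2^2)$, which proves part 2.

For part 1, we may assume that $\sigma_1,\sigma_2\geq0$, since changing the sign of $\bu$ on $H$ or on $T$ to arrange this does not increase $Q$. We claim that
\begin{equation}\label{e:norm}
\|\bu\|_2^2\geq\sigma_1^2+\frac{\sigma_2^2}{d}-\frac1t(\sigma_2-\sigma_1)_+^2.
\end{equation}
If $\sigma_2\leq d\sigma_1$, this follows from \eqref{e:CS}, because
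\[
\frac{\sigma_1^2}{r}-\sigma_1^2\geq\frac{(1-r)\sigma_2^2}{d^2}\geq\frac{\sigma_2^2}{d}-\frac{\sigma_2^2}{t-r}.
\]
If $\sigma_2>d\sigma_1$, the right side of \eqref{e:CS} is at least
\[
\frac{(\sigma_1+\sigma_2)^2}{t}=\sigma_1^2+\frac{\sigma_2^2}{d}-\frac{(\sigma_2-d\sigma_1)^2}{dt},
\]
and \eqref{e:norm} follows from $d\geq1$.

By \eqref{e:norm},
\[
Q(\bu)-(1-\delta)\|\bu\|_2^2\geq\Psi-\frac\delta t(\sigma_2-\sigma_1)_+^2,\qquad
\Psi=g(\sigma_1-\sigma_2/\theta)^2+\rho\sigma_2^2-(1-\delta)\sigma_1^2.
\]
Apply Cauchy--Schwarz to $\sigma_1=(\sigma_1-\sigma_2/\theta)+\sigma_2/\theta$. The first condition in \eqref{e:g} then shows that $\Psi\geq0$ for all real $\sigma_1,\sigma_2$. As a quadratic in $\sigma_2$, $\Psi$ has leading coefficient $g/\theta^2+\rho\geq\delta/t$, and its minimum is at $g\theta\sigma_1/(g+\rho\theta^2)\leq\sigma_1$. Hence $\Psi\geq\frac\delta t(\sigma_2-\sigma_1)_+^2$. \ \ $\Box$

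{\em Proof of Theorem \ref{t:lowersharp}}. Choose $\delta$ with $\alpha<1-\delta<\alpha^\star(p,t)$, and write the maximizer in \eqref{e:alpha} as $ds$. Then $s^q(\delta/d-s)>1-\delta$. Fix $\chi\in(0,1)$ with $\chi s^q\rho>1-\delta$, and set $\theta^2=\chi s^q$. For a large fixed $g$, both inequalities in \eqref{e:g} are strict. They remain true for large $k$ when $s$ is replaced by $k/\lceil k/s\rceil$ and $\theta,\rho$ are updated accordingly. Thus part 1 of Lemma \ref{l:Q} applies, and the kernel vector satisfies
\begin{equation}\label{e:ratio}
\|\h_T\|_p^p/\|\h_H\|_p^p=\theta^ps^{p-1}=\chi^{p/2}<1.
\end{equation}

Take $\widetilde\A\in\mathbb{R}^{(n-1)\times n}$ with $\|\widetilde\A\bu\|_2^2=Q(\bu)$. Its squared column norms are $1+(g-1)/k$ on $H$ and $1+(g/\theta^2-s)/k$ on $T$. Normalize the columns to obtain $\A$. This changes the isometry bounds and the entries of the kernel vector by factors $1+O(1/k)$. So, for large $k$, $\A$ satisfies \eqref{e:L}, and its kernel vector $\h'$ has $\|\h_T'\|_p<\|\h_H'\|_p$. Since $\A\h_H'=\A(-\h_T')$, the $k$-sparse vector $\x=\h_H'$ does not solve \eqref{e:lp}. \ \ $\Box$

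{\em Proof of Theorem \ref{t:unitsharp}}. Choose $\delta\in(\delta^\star(p,t),\delta')$, so that $\Lambda(\delta)>1$. There are $s\in(0,\delta/d)$ and $\chi\in(0,1)$ with $\chi\min_{r\in I_s}F(s,r)>1$. This minimum is continuous in $s$, so for large $k$ we may again replace $s$ by $k/\lceil k/s\rceil$. Set $\theta^2=\chi s^q$ and $g=1/\max_{r\in I_s}U(r)$.

Since $U(r)\leq t/(\delta\theta^2)$ and $U(1)\geq1/2$, we have $\delta\theta^2/t\leq g\leq2$. For every $r\in I_s$,
\[
\frac1{1-\delta}-\frac1{\theta^2\rho}-U(r)
=\frac{\delta(1+r)}{(1-\delta)(\delta+r)}-\frac{\delta(d+t-r)}{\theta^2(\delta-ds)(\delta+(t-r)s)}>0,
\]
because the ratio of the two fractions on the right is $\chi F(s,r)$. Hence \eqref{e:g} holds, and both parts of Lemma \ref{l:Q} apply. The identity \eqref{e:ratio} is unchanged. Normalizing the columns as before gives $\delta_{tk}\leq\delta+O(1/k)\leq\delta'$ for large $k$, and recovery fails in the same way. \ \ $\Box$

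\section{Summary and future work}\label{s:con}

We proved that $l_p$-minimization is stable as soon as the lower isometry bound of order $tk\geq2k$, divided by the largest squared column norm, exceeds $\alpha^\star(p,t)$. This is the best constant independent of $k$. For $t=2$, it enlarges the range of $p$ in \cite{WenLZ14} under a weaker hypothesis. For unit-norm columns with two-sided bounds, we identified the limiting threshold $\delta^\star(p,t)$, and showed that $\delta^\star(p,2)$ exceeds the bound of \cite{ZhaL19} for all $p\in(0,1)$.

Our counterexamples need large $k$, so the best constants for a fixed $k$ are not determined here. We also do not know whether the factor $(tk-1)/(tk-2)$ in Theorem \ref{t:unit} can be removed.

\appendices

\section{Proof of Lemma \ref{l:rule}}\label{a:rule}

Let $s\in(0,1)$ and $u=q\ln(1/s)$. The logarithmic mean of $1$ and $s$ is at most their arithmetic mean, so $q(1-s)\leq u(1+s)/2$. Since $c^\star u\leq1+s^{-q}$ and $(1-s)(s^{-q}-1)>0$,
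\[
c^\star q(1-s)\leq\tfrac12(1+s^{-q})(1+s)<s+s^{-q}.
\]
Adding $1-s$ gives $(1+c^\star q)(1-s)<1+s^{-q}$. The maximum in \eqref{e:alpha} is attained in $(0,1)$, so the first claim follows.

Now let $\delta=\dZL(p)$. On $[0,1]$, the function $s^{q+1}(2\delta-(1+\delta)s)$ is largest at $s=(2-p)\delta/(1+\delta)=\eta$. Its value there is $(1+\delta)\eta^{2/p}/(q+1)$, which equals $1-\delta$ by \eqref{e:ZL}. Thus
\begin{equation}\label{e:ZLineq}
s^{q+1}\big(2\delta-(1+\delta)s\big)\leq1-\delta,\qquad0\leq s\leq1.
\end{equation}
For $s>0$ this reads $2\delta(1/s-1)\leq(1-\delta)(1+s^{-2/p})$. Taking $s=e^{-pu/2}$ gives $\delta pu<(1-\delta)(1+e^u)$ for every $u>0$. The $u$ that attains $c^\star$ yields the second claim.

If $p\leq1/2$, then $q\geq1/p$, so $c^\star q>\delta/(1-\delta)$ by the second claim. The first claim now gives $\alpha^\star(p,2)<1-\delta$. \ \ $\Box$

\section{Proof of Lemma \ref{l:flat}}\label{a:flat}

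We have
\[
F(s,1)=\frac{s^q(\delta^2-d^2s^2)}{d(1-\delta^2)},
\]
which is largest at $ds=\delta\sqrt{1-p}$. The maximum is the ratio of the left side of \eqref{e:flat} to the right side. This ratio is an upper bound for $\Lambda(\delta)$. It increases from $0$ to $\infty$ on $(0,1)$ and is less than $1$ at $\delta=\sqrt2/2$. Hence $\delta^\star(p,t)\geq\delta^\flat(p,t)>\sqrt2/2$.

Let $t=2$, $\delta=\dZL(p)$ and $s=\delta\sqrt{1-p}$. Put $s'=(\delta+s)/(1+\delta)$, which lies in $(s,1)$. By \eqref{e:ZLineq},
\[
s^q(\delta^2-s^2)<(s')^q(\delta^2-s^2)=(1+\delta)(s')^{q+1}\big(2\delta-(1+\delta)s'\big)\leq1-\delta^2.
\]
So the ratio is less than $1$ at $\dZL(p)$, which means that $\delta^\flat(p,2)>\dZL(p)$. \ \ $\Box$

\section{Proof of Lemma \ref{l:sample}}\label{a:sample}

If $J=0$, take $\bxi=\bpi$. Otherwise, $\sum_i\min\{1,\pi_i/\tau\}$ decreases continuously and strictly from $K+J$ to $K$ as $\tau$ runs over $[\min_i\pi_i,1]$. So the $\tau_j$ are well defined.

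We construct random sets $S_J\supset\dots\supset S_0$ such that $|S_j|=K+j$ and $S_j$ contains every $i$ with $\pi_i\geq\tau_j$. Let $S_J$ consist of all indices. Given $S_j$ with $j\geq1$, set $(\bgam_j)_i=1-\ell_{ij}/\ell_{i,j-1}$ for $i\in S_j$, and $(\bgam_j)_i=0$ otherwise. The stated bounds on the support and the entries of $\bgam_j$ are immediate.

The number $1-\ell_{ij}/\ell_{i,j-1}$ is the same for all $i$ with $\pi_i<\tau_j$. By the definition of $\tau_j$, the set $S_j$ contains exactly $\sum_{\pi_i<\tau_j}\pi_i/\tau_j$ such indices. Therefore
\[
\sum_i(\bgam_j)_i=\sum_i\frac{\pi_i}{\ell_{ij}}\Big(1-\frac{\ell_{ij}}{\ell_{i,j-1}}\Big)=(K+j)-(K+j-1)=1.
\]
Draw an index $\iota$ with law $\bgam_j$, and put $S_{j-1}=S_j\setminus\{\iota\}$. An index with $\pi_i\geq\tau_{j-1}$ is never drawn, so $S_{j-1}$ has the required properties.

Let $\Y_j$ have entries $\ell_{ij}$ on $S_j$ and zeros elsewhere. Then $\Y_J=\bpi$, and $\bxi:=\Y_0$ is the indicator of $S_0$. Since $\ell_{i,j-1}=\tau_{j-1}$ on the support of $\bgam_j$,
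\[
\Y_{j-1}-\Y_j=\tau_{j-1}(\bgam_j-\one_{\{\iota\}}).
\]
Given $S_J,\dots,S_j$, this increment has mean zero and covariance $\tau_{j-1}^2(\diag(\bgam_j)-\bgam_j\bgam_j^T)$. Martingale increments are uncorrelated, so the first two identities in \eqref{e:cov} follow. Finally, $\E\Y_j=\bpi$ shows that $i\in S_j$ with probability $\pi_i/\ell_{ij}$. Hence $\tau_{j-1}\E(\bgam_j)_i=(\pi_i/\ell_{ij})(\ell_{i,j-1}-\ell_{ij})=\pi_if_{ij}$. \ \ $\Box$

\section{Proof of Lemma \ref{l:scalar}}\label{a:scalar}

The function $\phi(s)=s^{2q}(1-s)^2/(1-s^{2q+2})$ is positive on $(0,1)$ and tends to zero at both ends. Let $s$ be a maximizer, and put $y=s^q$ and $w=1-s^2y^2>0$. The equation $(\ln\phi)'(s)=0$ simplifies to
\[
w=(q+1)(1-s).
\]
Thus $1-w=s^{2q+2}\leq e^{-2w}$. By convexity and $e^{-3/2}<1/4$, we have $e^{-2w}<1-w$ for $0<w\leq3/4$. Hence $w>3/4$, that is, $sy<1/2$. It follows that
\[
\frac1y-1\geq q\ln\frac1s\geq q(1-s)=s-s^2y^2\geq s\Big(1-\frac y2\Big).
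\]
Since $(1-y/2)(3+y)\geq2$ for $y\in[0,1]$,
\[
4-(1+y)^2=(1-y)(3+y)\geq sy\Big(1-\frac y2\Big)(3+y)\geq2sy\geq4s^2y^2.
\]
So $(1+y)^2\leq4w$, and
\[
\phi(s)=\frac{y^2(1-s)^2}{w}\leq4\Big(\frac{y(1-s)}{1+y}\Big)^2\leq4\alpha^\star(p,2)^2.\qquad\Box
\]

\begin{thebibliography}{99}

\bibitem{CanT05}
E.~J. Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, pp. 4203--4215, 2005.

\bibitem{CaiZ14}
T.~T. Cai and A.~Zhang, ``Sparse representation of a polytope and recovery of sparse signals and low-rank matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~1, pp. 122--132, 2014.

\bibitem{DavG09}
M.~E. Davies and R.~Gribonval, ``Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\leq1$,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~5, pp. 2203--2214, 2009.

\bibitem{Sun12}
Q.~Sun, ``Recovery of sparsest signals via $\ell^q$-minimization,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~32, no.~3, pp. 329--341, 2012.

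\bibitem{WuC13}
R.~Wu and D.-R. Chen, ``The improved bounds of restricted isometry constant for recovery via $\ell_p$-minimization,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~9, pp. 6142--6147, 2013.

\bibitem{WenLZ14}
J.~Wen, D.~Li, and F.~Zhu, ``Stable recovery of sparse signals via $l_p$-minimization,'' arXiv:1406.4328, 2014.

\bibitem{SonX13}
C.-B. Song and S.-T. Xia, ``Sparse signal recovery by $\ell_q$ minimization under restricted isometry property,'' arXiv:1310.2410, 2013.

\bibitem{ZhaL19}
R.~Zhang and S.~Li, ``Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~47, no.~3, pp. 566--584, 2019.

\bibitem{LecM17}
G.~Lecu\'e and S.~Mendelson, ``Sparse recovery under weak moment assumptions,'' \emph{J. Eur. Math. Soc.}, vol.~19, no.~3, pp. 881--904, 2017; arXiv:1401.2188.

\bibitem{Oli16}
R.~I. Oliveira, ``The lower tail of random quadratic forms with applications to ordinary least squares,'' \emph{Probab. Theory Related Fields}, vol.~166, pp. 1175--1194, 2016.

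\bibitem{FouR13}
S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{Til96}
Y.~Till\'e, ``An elimination procedure for unequal probability sampling without replacement,'' \emph{Biometrika}, vol.~83, no.~1, pp. 238--241, 1996.

\bibitem{CohDKLT}
E.~Cohen, N.~Duffield, H.~Kaplan, C.~Lund, and M.~Thorup, ``Stream sampling for variance-optimal estimation of subset sums,'' arXiv:0803.0473, 2008.

\bibitem{DeVT96}
R.~A. DeVore and V.~N. Temlyakov, ``Some remarks on greedy algorithms,'' \emph{Adv. Comput. Math.}, vol.~5, pp. 173--187, 1996.

\bibitem{ArgFS12}
A.~Argyriou, R.~Foygel, and N.~Srebro, ``Sparse prediction with the $k$-support norm,'' in \emph{Advances in Neural Information Processing Systems 25}, 2012.

\end{thebibliography}
\end{document}
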